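# Graph-based two-sample tests for rounded data: when does the choice of minimum spanning tree matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-count tests are often run on a minimum spanning tree (MST), and ties among the distances can make this tree non-unique. We determine how much rounding these tests tolerate under the null hypothesis. Let $N$ observations from a density $f$, continuous and positive on a convex body in $\mathbb R^d$, be rounded to a grid of mesh $h=o(N^{-1/d})$. For fixed $d\ge5$, the binary logarithm of the number of Euclidean MSTs obeys a Poisson limit theorem and a law of large numbers. Its mean is asymptotic to $c_d\,h^2N^{1+2/d}\int f^{1+2/d}$, and $c_d\to\pi\mathrm e/2$ as $d\to\infty$. For comparable sample sizes, the choice of tree is immaterial when $h\ll N^{-1/4-1/d}$ and decides the weighted edge-count test when $h\gg N^{-1/4-1/d}$. This transition occurs before any observation is repeated. Above it, breaking ties by row order in the stacked data drives the type I error of the generalized edge-count test to one, while the averaging and union statistics of Zhang and Chen still recover the statistics of the unrounded data. For $d=2,3,4$ we obtain the same threshold exponents, without the constants.

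## 1 Introduction

Deciding whether two multivariate samples share a distribution is a basic statistical task, and similarity graphs allow it to be done without a model. Friedman and Rafsky (1979) built the minimum spanning tree (MST) of the pooled observations and counted the edges joining the two samples. Henze and Penrose (1999) proved that this test is consistent for all pairs of densities. The generalized edge-count test of Chen and Friedman (2017) adds sensitivity to scale, and the weighted edge-count test of Chen, Chen and Su (2018) corrects for unequal sample sizes.

When distances are tied, there can be many MSTs. Critchlow (1985) used their union, and Chen and Zhang (2013) studied both the union and the average. Zhang and Chen (2017) carried these two remedies over to the generalized and weighted tests. Their motivation was a dataset with repeated observations on which four equally optimal graphs gave $p$-values between 0.004 and 0.871. Stolte, Rahnenführer and Bommert (2026) report a related difficulty for matching-based tests on categorical data, where ties were resolved in a way that depended on the sample.

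These works do not say when a remedy is needed. The question concerns continuous measurements too, since they are recorded with finitely many digits. How many MSTs does a rounded sample have, and how many digits are needed before they all give the same conclusion?

The closest probabilistic work is that of Aldous, Bordenave and Lelarge (2008). For points of unit intensity, they showed that the number of edges per point that miss the MST by less than $\epsilon$ is of order $\epsilon$. Rounding to mesh $\epsilon$ changes lengths by order $\epsilon$, so their result suggests a bound of order $N\epsilon$ on the number of ties that affect the tree. We show that the correct order is $N\epsilon^2$, and we find the constant.

We work under the null hypothesis, with comparable sample sizes, a continuous positive density on a convex body, and mesh $h=o(N^{-1/d})$. For fixed $d\ge5$ we prove the following.

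1. Almost all the ambiguity in the MST comes from pairs of interchangeable edges. Their number has a Poisson limit or obeys a law of large numbers, according to the size of $h^2N^{1+2/d}$.
2. The largest and smallest standardized weighted statistics over all MSTs differ from the unrounded one by an explicit multiple of $h^2N^{1/2+2/d}$, to first order. Breaking ties by row order causes a bias of the same order.
3. The averaging and union statistics are asymptotically equal to the unrounded ones.

Table 1 lists the resulting scales. The second comes before the third, so the absence of repeated observations does not show that the test is well defined.

**Table 1.** Scales of the mesh for $d\ge5$, from fine to coarse.

| Order of $h$ | What happens at this scale |
|---|---|
| $N^{-1/2-1/d}$ | The MST stops being unique. |
| $N^{-1/4-1/d}$ | Different MSTs start to give different conclusions. |
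| $N^{-2/d}$ | The expected number of repeated pairs reaches order one. |
| $N^{-1/d}$ | The mesh reaches the distance between neighbors. |

Section 2 describes the setting. Section 3 counts the trees, and Section 4 treats the tests. The longer proofs are in the appendices.

## 2 Notation and preliminaries

### 2.1 Rounded observations

Let $X_1,\dots,X_N$ be independent with density $f$ on $\mathbb R^d$, where $d\ge2$ is fixed. An independent uniform permutation assigns them to the rows of a data file. The first $n_1$ rows form sample 1, and the remaining $n_2$ rows form sample 2. This is the null model for stacked data. Let $g_i$ indicate that observation $i$ is in sample 1.

Each coordinate is rounded to the nearest multiple of $h=h_N>0$. The following conditions are assumed throughout.

**Condition 2.1.** The density $f$ is continuous and positive on a compact convex set $\Omega$, and vanishes elsewhere.

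**Condition 2.2.** As $N\to\infty$, $\epsilon:=hN^{1/d}\to0$ and $n_1/N\to p\in(0,1)$.

Put
$$q=1-p,\qquad \tau=N\epsilon^2=h^2N^{1+2/d},\qquad J=\int f^{1+2/d}.$$
Rescaling does not affect the MST. We therefore work with $x_i=N^{1/d}X_i$ and its nearest point $y_i\in\epsilon\mathbb Z^d$.

### 2.2 Equally optimal trees

Let $T^*$ be the almost surely unique Euclidean MST of the $x_i$. Let $\mathcal T$ be the set of MSTs of the $y_i$, and $\bar G$ their union.

For a configuration of points, $\Gamma_{<t}$ and $\Gamma_{\le t}$ are the graphs formed by the edges $e$ of length $|e|<t$ and $|e|\le t$. We use two standard criteria:

- $e$ lies in some MST if and only if its ends are disconnected in $\Gamma_{<|e|}$;
- $e$ lies in every MST if and only if its ends are disconnected in $\Gamma_{\le|e|}-e$.

An edge is *ambiguous* if it lies in some but not all MSTs. Two edges $e\ne e'$ of the same length $t>0$ form a *swap* if

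(i) they lie on a cycle whose other edges are shorter than $t$, and

(ii) for some finite vertex set $U$, the edges of length at most $t$ leaving $U$ are exactly $e$ and $e'$.

**Lemma 2.3.** *Every MST contains exactly one edge of each swap, and exchanging it for the other gives an MST. Different swaps have no edge in common.*

*Proof.* By (ii) and the cut property, an MST $T$ contains one of the two edges, say $e$. The ends of any edge shorter than $t$ are joined in $T$ by edges shorter than $t$. By (i), the ends of $e'$ are thus joined in $T$ by a walk that uses $e$ once and otherwise uses shorter edges. Hence $e'\notin T$, and $T-e+e'$ is an MST. If $\{e,e''\}$ is also a swap, the cycle of $\{e,e'\}$ must cross its cut a second time, which forces $e''=e'$. ∎

Let $V$ and $W$ count the swaps of the $y_i$ whose two edges have three and four endpoints in total, respectively. Let $I$ count the ambiguous edges that belong to no swap. By Lemma 2.3,
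$$\log_2|\mathcal T|\ \text{ and }\ |\bar G|-(N-1)\ \text{ both lie in }[V+W,\ V+W+I].\tag{2.1}$$

### 2.3 The test statistics

For a graph $G$ with edge weights $G_e$, write $|G|=\sum_eG_e$ and $G_i=\sum_{e\ni i}G_e$. With $\hat p=(n_1-1)/(N-2)$, give the edge $e=\{i,j\}$ the scores
$$\phi_w(e)=(1-\hat p)g_ig_j+\hat p(1-g_i)(1-g_j),\qquad \phi_{\rm diff}(e)=g_i+g_j-1.$$
Let $R_{w,G}=\sum_eG_e\phi_w(e)$ and $R_{{\rm diff},G}=\sum_eG_e\phi_{\rm diff}(e)$. Under permutation of the labels with $G$ fixed, their means depend on $G$ only through $|G|$, and
$$\begin{aligned}
\mathsf{Var}\,R_{w,G}&=\frac{n_1(n_1-1)n_2(n_2-1)}{N(N-1)(N-2)(N-3)}\Big\{\sum_eG_e^2-\frac{\sum_iG_i^2}{N-2}+\frac{2|G|^2}{(N-1)(N-2)}\Big\},\\
\mathsf{Var}\,R_{{\rm diff},G}&=\frac{n_1n_2}{N(N-1)}\Big\{\sum_iG_i^2-\frac{4|G|^2}N\Big\}.
\end{aligned}\tag{2.2}$$
These formulas are known for weights in $\{0,1\}$; see Zhang and Chen (2017). They extend to real weights because both sides are quadratic forms.

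Let $Z_G=(Z_{w,G},Z_{{\rm diff},G})$ be the standardized pair, and put $Z^*=Z_{T^*}$. The weighted test rejects when $Z_{w,G}>z_\alpha=\Phi^{-1}(1-\alpha)$. For a tree and $n_1=n_2$, it is the Friedman–Rafsky test. The generalized test compares $S_G=Z_{w,G}^2+Z_{{\rm diff},G}^2$ with the $\chi_2^2$ distribution.

The union statistic of Zhang and Chen is $Z_{(u)}=Z_{\bar G}$. Their averaging statistic $Z_{(a)}$, built on the union of the MSTs of the distinct values, reweights $\bar G$. An edge within a value of multiplicity $m$ gets weight $2/m$, and an edge between values of multiplicities $m,m'$ gets weight $1/(mm')$.

The degrees of $T^*$ are bounded, and their empirical law has an almost sure limit that does not depend on $f$ (Steele, Shepp and Eddy, 1987). Let $\delta_d$ be the variance of that limit. It is positive, since the mean degree is two and a point enclosed by a dense spherical shell of other points is a leaf. The permutation central limit theorem for bounded-degree graphs with degree variance bounded away from zero (Chen and Friedman, 2017; Zhang and Chen, 2017) gives $Z^*\Rightarrow\mathcal N_2(0,\mathbf I_2)$.

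## 3 The number of minimum spanning trees

### 3.1 The constants

Let $\mathcal P$ be a Poisson process of unit intensity in $\mathbb R^d$. For $|u|=|v|$, define
$$\begin{aligned}
P_3(u,v)&=\mathsf P\big(\{0,u\},\{0,v\}\text{ form a swap in }\mathcal P\cup\{0,u,v\}\big),\\
P_4(u,v)&=\int\mathsf P\big(\{0,u\},\{z,z+v\}\text{ form a swap in }\mathcal P\cup\{0,u,z,z+v\}\big)\,dz.
\end{aligned}$$
With $d\nu$ denoting surface measure, define a measure $\sigma$ on $\{|u|=|v|\}$ by
$$\int F\,d\sigma=\frac12\int_{\mathbb S^{d-1}}\int_{\mathbb R^d}F(|v|\nu,v)\,|v|^{d-2}\,dv\,d\nu.$$
For $d\ge5$, put
$$\mathfrak S_d=\frac{\zeta(d-1)}{(1-2^{-d})\zeta(d)},\quad a_d=\frac{\mathfrak S_d}2\int P_3\,d\sigma,\quad b_d=\frac{\mathfrak S_d}8\int P_4\,d\sigma,\quad c_d=a_d+b_d.$$
The factor $\mathfrak S_d$ reflects how often two lattice vectors have equal length. The integrals reflect how often such a tie matters to the tree.

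### 3.2 Asymptotics

**Theorem 3.1.** *Let $d\ge5$. Under Conditions 2.1 and 2.2, $\mathsf EV\sim a_dJ\tau$, $\mathsf EW\sim b_dJ\tau$ and $\mathsf EI=o(\tau)$. Moreover:*

(a) *If $\tau\to\tau_0\in[0,\infty)$, then $\log_2|\mathcal T|\Rightarrow\mathrm{Poisson}(c_dJ\tau_0)$. In particular, the probability that the MST is unique tends to $\exp(-c_dJ\tau_0)$.*

(b) *If $\tau\to\infty$, then $\tau^{-1}\log_2|\mathcal T|$ and $\tau^{-1}(|\bar G|-N+1)$ both tend to $c_dJ$ in probability.*

The proof is in Appendix B. Its main step is to show that ties between distant edges of a long cycle are negligible. The constants involve percolation probabilities, but an exact identity determines the limit of their sum.

**Theorem 3.2.** *For $d\ge5$, $a_d$ and $b_d$ are positive and finite, and $\lim_{d\to\infty}c_d=\pi\mathrm e/2$.*

The proof is in Appendix C.

## 4 Behavior of the tests under rounding

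The theorems of this section are proved in Appendix D.

### 4.1 Statistics that do not use the row order

Call a choice of $T\in\mathcal T$ *blind* if, given the points, it is independent of their assignment to rows. Shuffling the rows before building the tree gives a blind choice.

**Theorem 4.1.** *Let $d\ge2$. Under Conditions 2.1 and 2.2, each of $Z_{(a)}$, $Z_{(u)}$, and $Z_T$ for a blind $T$ equals $Z^*+o_p(1)$.*

### 4.2 The range over all trees, and ties broken by row order

Let $T_{\rm row}$ be the output of Kruskal's algorithm when edges of equal length are scanned in lexicographic order of (smaller row number, larger row number). A stable sort of the usual list of pairwise distances produces this order. Put
$$\theta=J\tau/\sqrt N=Jh^2N^{1/2+2/d},\qquad \gamma=pq\,(2c_d+|p-q|\,b_d),$$
$$\mu_1=\tfrac13pq(1+2q)\,b_d,\qquad \mu_2=\sqrt{pq/\delta_d}\,\big\{a_d+\tfrac23(1+q+q^2)\,b_d\big\}.$$

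**Theorem 4.2.** *Let $d\ge5$. Under Conditions 2.1 and 2.2, $\max_{T\in\mathcal T}|Z_T-Z^*|=O_p(\theta)+o_p(1)$. Up to errors $o_p(1+\theta)$,*
$$\max_{T\in\mathcal T}Z_{w,T}=Z_w^*+\gamma\theta,\qquad \min_{T\in\mathcal T}Z_{w,T}=Z_w^*-\gamma\theta,\qquad Z_{T_{\rm row}}=Z^*+(-\mu_1,\mu_2)\,\theta.$$

The normal limit of $Z^*$ now gives the following.

**Corollary 4.3.** *Suppose in addition that $\theta\to\theta_0\in[0,\infty]$, and fix $\alpha\in(0,1)$.*

(a) *The probability that the weighted test rejects on one MST and accepts on another tends to $\Phi(z_\alpha+\gamma\theta_0)-\Phi(z_\alpha-\gamma\theta_0)$.*

(b) *On $T_{\rm row}$, the type I error of the weighted test tends to $1-\Phi(z_\alpha+\mu_1\theta_0)$.*

(c) *If $\theta_0<\infty$, then $S_{T_{\rm row}}$ converges to the noncentral $\chi_2^2$ law with noncentrality $(\mu_1^2+\mu_2^2)\theta_0^2$. If $\theta_0=\infty$, the type I error of the generalized test on $T_{\rm row}$ tends to one.*

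**Remark 4.4.** The expected number of repeated pairs is $O(N^2h^d)$. For $d\ge5$, the range $N^{-1/4-1/d}\ll h\ll N^{-2/d}$ is nonempty. In it $\theta\to\infty$, although all observations are distinct with probability tending to one. Permuting the labels on the fixed tree $T_{\rm row}$ does not repair the generalized test: $S$ has permutation mean two, so its permutation $p$-value is at most $2/S_{T_{\rm row}}$.

**Remark 4.5.** For $d\ge5$ and $p=1/2$, the range of $Z_{w,T}$ over $\mathcal T$ is $(|\bar G|-N+1)/\sqrt N+o_p(1+\theta)$. The size of the union graph thus indicates whether ties matter, without any use of the labels.

### 4.3 Lower dimensions

For $d\le4$, the number of lattice points on a sphere fluctuates too much for our proof of Theorem 3.1. We obtain the exponents only.

**Theorem 4.6.** *Let $d\in\{2,3,4\}$ and $h=N^{-\kappa}$ with $\kappa>1/d$, and assume Conditions 2.1 and 2.2.*

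(a) *The probability that the MST is unique tends to one if $\kappa>\frac12+\frac1d$, and to zero if $\kappa<\frac12+\frac1d$.*

(b) *If $\kappa>\frac14+\frac1d$, then $\max_{\mathcal T}|Z_T-Z^*|=o_p(1)$. If $\kappa<\frac14+\frac1d$, then $\max_{\mathcal T}Z_{w,T}\to\infty$ and $\min_{\mathcal T}Z_{w,T}\to-\infty$ in probability.*

## 5 Conclusion

In the setting studied here, an MST-based test needs about $(\frac14+\frac1d)\log_{10}N$ decimal digits per coordinate for its outcome to be independent of tie-breaking. With averaging, union or blind tie-breaking, any mesh $h=o(N^{-1/d})$ suffices. These methods are therefore useful for rounded measurements even when no observation is repeated.

The results are asymptotic and concern the null hypothesis in fixed dimension. We have not treated $k$-MSTs with $k>1$, unbounded supports, or the constants for $d\le4$.

## References

Aldous, D., Bordenave, C. and Lelarge, M. (2008). Near-minimal spanning trees: a scaling exponent in probability models. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 962–976. arXiv:math/0609547.

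Aldous, D. and Steele, J. M. (1992). Asymptotics for Euclidean minimal spanning trees on random points. *Probab. Theory Related Fields* **92**, 247–258.

Alexander, K. S. (1995). Simultaneous uniqueness of infinite clusters in stationary random labeled graphs. *Comm. Math. Phys.* **168**, 39–55.

Chen, H., Chen, X. and Su, Y. (2018). A weighted edge-count two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* **113**, 1146–1155.

Chen, H. and Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* **112**, 397–409.

Chen, H. and Zhang, N. R. (2013). Graph-based tests for two-sample comparisons of categorical data. *Statist. Sinica* **23**, 1479–1503.

Choi, S. K. K., Kumchev, A. V. and Osburn, R. (2005). On sums of three squares. *Int. J. Number Theory* **1**, 161–173.

Critchlow, D. E. (1985). *Metric Methods for Analyzing Partially Ranked Data*. Springer.

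Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* **7**, 697–717.

Grosswald, E. (1985). *Representations of Integers as Sums of Squares*. Springer.

Henze, N. and Penrose, M. D. (1999). On the multivariate runs test. *Ann. Statist.* **27**, 290–298.

Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Math. Z.* **24**, 500–518.

Müller, W. (1992). The mean square of Dirichlet series associated with automorphic forms. *Monatsh. Math.* **113**, 121–159.

Pommerenke, C. (1959). Über die Gleichverteilung von Gitterpunkten auf $m$-dimensionalen Ellipsoiden. *Acta Arith.* **5**, 227–257.

Steele, J. M., Shepp, L. A. and Eddy, W. F. (1987). On the number of leaves of a Euclidean minimal spanning tree. *J. Appl. Probab.* **24**, 809–826.

Stolte, M., Rahnenführer, J. and Bommert, A. (2026). An empirical comparison of methods for quantifying the similarity of categorical datasets. arXiv:2604.11458.

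Zhang, J. and Chen, H. (2017). Graph-based two-sample tests for data with repeated observations. arXiv:1711.04349.

## Appendix A Lattice points and local structure

Below, $N$ is large, $B(y,s)$ is a closed ball, and $\omega_d$ is the volume of the unit ball. The positive constants $C,c$ may depend on $d$ and $f$. Note that $\mathsf P(y_i=y)\le C\epsilon^d/N$ for every $y$.

**Lemma A.1.** *Let $d\ge5$ and $L\ge1$.*

(a) *A sphere about the origin of radius at most $L$ contains at most $CL^{d-2}$ points of $\mathbb Z^d$.*

(b) *At most $CL^{d-7/3}$ of these points lie in any one hyperplane.*

(c) *Let $\sigma_\epsilon$ put mass $\epsilon^{2d-2}$ on each $(u,v)\in(\epsilon\mathbb Z^d)^2$ with $|u|=|v|>0$. Then $\sigma_\epsilon\to\mathfrak S_d\sigma$ vaguely.*

*Proof.* Let $r_d(n)=\#\{u\in\mathbb Z^d:|u|^2=n\}$. Part (a) is the classical bound $r_d(n)\le Cn^{d/2-1}$ (Grosswald, 1985).

For (b), assume that the normal to the hyperplane has nonzero first coordinate. Fix the last $d-3$ coordinates, in $O(L^{d-3})$ ways. The remaining set is empty, a point or a circle. A circle projects injectively along the first axis onto an ellipse of length $O(L)$. A strictly convex curve of length $O(L)$ contains $O(L^{2/3})$ lattice points (Jarník, 1926).

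For (c), Müller's (1992) mean-square formula, with the constant given by Choi, Kumchev and Osburn (2005), reads
$$\sum_{n\le x}r_d(n)^2\sim\mathfrak S_d\,\frac{(d\omega_d)^2}{4(d-1)}\,x^{d-1}.$$
It says that $\sigma_\epsilon\{|u|\le t\}\to\mathfrak S_d\,\sigma\{|u|\le t\}$ for every $t$. Given their common length, $u$ and $v$ are independent and uniform on the lattice points of a sphere. For $d\ge5$, the directions of the integer points with $|u|^2=n$ become equidistributed as $n\to\infty$ (Pommerenke, 1959). This proves (c). ∎

For two points of a configuration, let $\beta(z,z')$ be the infimum, over paths joining them, of the length of the longest edge. We use Alexander's (1995) theorem: *almost surely, for all $t$ simultaneously, $\Gamma_{<t}(\mathcal P)$ has at most one infinite component.* Adding finitely many points preserves this property. The next lemma, and its use to localize the tree, follow Aldous, Bordenave and Lelarge (2008, Lemmas 7 and 10).

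**Lemma A.2.** *Almost surely, for all distinct $z,z'\in\mathcal P\cup\{0\}$, the infimum $\beta=\beta(z,z')$ is attained, and one of $z,z'$ lies in a finite component of $\Gamma_{<\beta}$.*

*Proof.* The points are disconnected in $\Gamma_{<\beta}$, which gives the second claim. At most one edge has length $\beta$, so $\Gamma_{\le\beta}$ also has at most one infinite component. If the points were disconnected in $\Gamma_{\le\beta}$, one of them would lie in a finite component. That component would persist in $\Gamma_{<\beta+\eta}$ for some $\eta>0$, contradicting the definition of $\beta$. ∎

Let $\rho\ge1$ and $s>4\rho$. Restrict a configuration to $B(y,s)$, where $y$ is one of its points. Call a component of a graph on this restriction *long* if it has a point in $B(y,2\rho)$ and a point outside $B(y,s-\rho)$. The configuration is *regular at $y$* if, in the restriction,

- all distances are positive and distinct, and
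- for every $t\le\rho$, each of $\Gamma_{<t}$ and $\Gamma_{\le t}$ has at most one long component.

We will use the following observation.

(∗) A component that meets $B(y,2\rho)$ and is not long has no edge of length at most $\rho$ to a point outside $B(y,s)$.

**Lemma A.3.** *For fixed $\rho$,*
$$\lim_{s\to\infty}\limsup_{N\to\infty}\mathsf P(\text{the }y_k\text{ are not regular at }y_1)=0.$$
*The same holds for the $x_k$, and also after deleting observation 2. For fixed $s$, with probability tending to one, $B(x_1,s)$ and $B(y_1,s)$ contain the same observations, with their distances in the same order.*

*Proof.* Given $X_1=x$ in the interior of $\Omega$, the other points $x_k-x_1$ in $B(0,s+1)$ converge in law to a Poisson process of intensity $f(x)$. Regularity depends only on the ordering of the distances and the numbers $\rho,2\rho,s-\rho,s$. In the limit these are distinct, so rounding preserves their order with probability tending to one. It remains to show that the Poisson configuration is almost surely regular at $0$ for all large $s$.

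There are finitely many pairs of points in $B(0,2\rho)$. Take $s$ so large that $B(0,s-\rho)$ contains the path and the finite component supplied by Lemma A.2 for each pair. If a threshold graph admits edges of length $\beta(z,z')$, it connects $z$ and $z'$ inside the ball. Otherwise it is a subgraph of $\Gamma_{<\beta(z,z')}$, and one of the two components is not long. ∎

For $i\ne j$, let $\mathcal E_{ij}(\rho)$ be the event that some ball of radius $\rho/5$, centered in $N^{1/d}\Omega\cap B(x_j,\rho)$, contains no $x_k$ with $k\ne i$.

**Lemma A.4.** *For $\rho\ge1$, $\mathsf P(\mathcal E_{ij}(\rho))\le C\exp(-c\rho^d)$. If $\bar G$ or $T^*$ has an edge at $j$ with length in $(\rho/2,\rho]$, then $\mathcal E_{ij}(\rho)$ occurs for every $i\ne j$.*

*Proof.* The event is impossible if $\rho/5\ge N^{1/d}\operatorname{diam}\Omega$. Otherwise, take a $\rho/10$-net of the possible centers, with at most $C$ points. By convexity and the lower bound on $f$, the ball of radius $\rho/10$ about a net point has probability at least $c\rho^d/N$. A union bound gives the first claim.

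The open ball having an MST edge as a diameter contains no point of the configuration. Rounding moves points by at most $\sqrt d\,\epsilon$, so the midpoint of the unrounded edge is a suitable center. ∎

## Appendix B Proof of Theorem 3.1

Call a swap a *$D$-swap* if its cycle and its set $U$ can be chosen with union of diameter less than $D$. Let $I_D$ count the ambiguous edges that lie in no $D$-swap.

**Lemma B.1.** *For $d\ge5$, $\lim_{D\to\infty}\limsup_N\tau^{-1}\mathsf EI_D=0$.*

*Proof.* The expected number of edges of length zero is $O(N\epsilon^d)=o(\tau)$, so we consider positive lengths.

*Step 1: a short list of possible lengths.* Fix $\rho\ge1$. For $i\ne j$, let $M_{ij}$ be the number of $k\ne i,j$ with $|y_k-y_j|\le2\rho$. Let $L_{ij}$ consist of the numbers $|y_j-y_k|$ and $\beta_{-i}(y_j,y_k)$ for these $k$, where $\beta_{-i}$ is computed without observation $i$. This list has at most $2M_{ij}$ entries and does not depend on $X_i$.

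We claim that an ambiguous edge of length $t\le\rho$ can be oriented as $(i,j)$ so that $t\in L_{ij}$. Suppose the edge is $e=\{1,2\}$. There is a simple path from 1 to 2 in $\Gamma_{\le t}-e$; call its second vertex 3. If $|y_1-y_3|=t$, take $(i,j,k)=(2,1,3)$. Otherwise $|y_1-y_3|<t$ and $\beta_{-1}(y_2,y_3)\le t$. The last inequality is an equality, because 1 and 2 are disconnected in $\Gamma_{<t}$. We can then take $(i,j,k)=(1,2,3)$.

Call $(i,j)$ a *candidate* if $|y_i-y_j|\in L_{ij}\cap(0,\rho]$. Let $\mathcal B_{ij}$ be events of equal probability, with $\mathcal B_{ij}$ determined by the observations other than $i$. Condition on those observations and apply Lemma A.1(a). Since $\mathsf EM_{12}^2\le C\rho^{2d}$,
$$\begin{aligned}
\mathsf E\,\#\{\text{candidates }(i,j)\text{ with }\mathcal B_{ij}\}
&\le CN^2\Big(\frac\rho\epsilon\Big)^{d-2}\frac{\epsilon^d}N\,\mathsf E[M_{12};\mathcal B_{12}]\\
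&\le C\tau\rho^{2d-2}\,\mathsf P(\mathcal B_{12})^{1/2}.
\end{aligned}\tag{B.1}$$

*Step 2: exceptional edges.* Apply (B.1) and Lemma A.4 at the scales $2\rho,4\rho,\dots$. The expected number of ambiguous edges longer than $\rho$ is then at most $C\tau\exp(-c\rho^d)$.

Next consider candidates with $|y_i-y_k|=|y_i-y_j|$ for some $y_k\ne y_j$. Here $y_i$ lies on one of at most $2M_{ij}$ spheres and on one of at most $M_{ij}$ bisecting hyperplanes. By Lemma A.1(b), the expected number of these candidates is $O(\tau\epsilon^{1/3})$ for fixed $\rho$.

Finally, let $\mathcal B_{ij}$ be the event that the rounded configuration without $i$ is not regular at $y_j$. The candidates for which it occurs are bounded by (B.1).

*Step 3: every remaining ambiguous edge lies in a $D$-swap, for $D>2s$.* Let $e=(i,j)$ be such an edge, of length $t$. Inside $B(y_j,s)$, with $i$ restored, consider
$$H^-=\Gamma_{<t},\qquad H^+=\Gamma_{\le t}-e.$$
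The neighbors of $i$ lie in $B(y_j,2\rho)$. Every long component therefore contains a long component of the graph without $i$, so each of $H^\pm$ has at most one.

Since $e$ is not in every MST, its ends are connected in the full graph $\Gamma_{\le t}-e$. By (∗), they are connected in $H^+$. Since $e$ is in some MST, they are disconnected in $H^-$.

Apart from $e$, the ball contains at most one edge of length $t$. Hence there is exactly one, say $e'$, and it joins the components of $i$ and $j$ in $H^-$. This gives the cycle in (i). One of these two components is not long, and by (∗) it serves as $U$ in (ii).

Thus, for $D>2s$,
$$\limsup_N\tau^{-1}\mathsf EI_D\le C\exp(-c\rho^d)+C\rho^{2d-2}\limsup_N\mathsf P(\mathcal B_{12})^{1/2}.$$
Let $D$, then $s$, then $\rho$ tend to infinity, and use Lemma A.3. ∎

Let $V_D,W_D$ count the $D$-swaps with three and four endpoints. Call a $D$-swap *isolated* if it shares no endpoint with another $D$-swap, and let $V_D',W_D'$ count the isolated ones. Write $(x)_k$ for the falling factorial.

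**Lemma B.2.** *For $d\ge5$ there are constants $A_D\uparrow a_dJ$ and $B_D\uparrow b_dJ$, as $D\to\infty$, such that for fixed $D$ and integers $k,l\ge0$,*
$$\frac{\mathsf EV_D}\tau\to A_D,\qquad \frac{\mathsf EW_D}\tau\to B_D,\qquad \frac{\mathsf E[(V_D')_k(W_D')_l]}{\tau^{k+l}}\to A_D^kB_D^l.$$

*Proof.* Write $\mathsf P(y_2=y_1+u\mid X_1=x)=\epsilon^dN^{-1}f_N(x,u)$. The functions $f_N$ are uniformly bounded. For interior $x$ they tend to $f(x)$, uniformly over lattice vectors with $|u|\le D$.

Let $Q_N(x,u,v)$ be the probability that $\{1,2\},\{1,3\}$ form a $D$-swap, given $X_1=x$, $y_2-y_1=u$ and $y_3-y_1=v$. It vanishes for $|u|\ge D$, and
$$\frac{\mathsf EV_D}\tau=\frac{(N)_3}{2N^3}\int f(x)\int f_N(x,u)f_N(x,v)\,Q_N(x,u,v)\,d\sigma_\epsilon\,dx.\tag{B.2}$$

Let $(u_N,v_N)\to(u,v)$ along the supports of $\sigma_\epsilon$. The remaining points, seen from $y_1$, converge locally to a Poisson process of intensity $f(x)$. The event defining $Q_N$ depends only on the ordering of $D$ and the distances in $B(y_1,2D)$. For $\sigma$-almost every $(u,v)$, the only tie in the limit is almost surely $|u|=|v|$, and this tie is also exact for every $N$.

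Hence $Q_N(x,u_N,v_N)$ tends to the corresponding Poisson probability, which we call $P_3^{D,f(x)}(u,v)$. Lemma A.1(c), the extended continuous mapping theorem and dominated convergence give
$$\frac{\mathsf EV_D}\tau\to A_D:=\frac{\mathfrak S_d}2\int f(x)^3\int P_3^{D,f(x)}\,d\sigma\,dx.$$
The measure $\sigma$ is homogeneous of degree $2d-2$. By scaling and monotone convergence, the inner integral increases to $f(x)^{-2+2/d}\int P_3\,d\sigma$. Thus $A_D\uparrow a_dJ$.

For $W_D$, replace $(N)_3/2$ by $(N)_4/8$ and include the offset $z$ of the second edge. The measure with mass $\epsilon^d$ at each $z\in\epsilon\mathbb Z^d$ converges to Lebesgue measure. The extra factor $f(x)$ cancels when $z$ is rescaled, so $B_D\uparrow b_dJ$.

Requiring isolation does not change these limits, since its failure needs a second tie in $B(y_1,2D)$. Different isolated swaps have disjoint endpoints. The normalized factorial moment is therefore an integral like (B.2), with $3k+4l$ distinct observations, $k+l$ base points, and a bounded integrand of bounded support. For distinct interior base points, the surrounding configurations converge to independent Poisson processes. The limit factorizes as claimed. ∎

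*Proof of Theorem 3.1.* Let $I_D'$ count the ambiguous edges that lie in no isolated $D$-swap. The two lemmas give
$$(V-V_D')+(W-W_D')+I\le I_D',\qquad \lim_{D\to\infty}\limsup_N\tau^{-1}\mathsf EI_D'=0.\tag{B.3}$$
The statements about expectations follow.

If $\tau\to\tau_0$, the method of moments gives $V_D'+W_D'\Rightarrow\mathrm{Poisson}((A_D+B_D)\tau_0)$. For any sequence $\tau$, the first two moments give
$$V_D'=A_D\tau+o_p(\tau)+O_p(\sqrt\tau),\qquad W_D'=B_D\tau+o_p(\tau)+O_p(\sqrt\tau).\tag{B.4}$$
Letting $D\to\infty$ and using (B.3) and (2.1) proves (a) and (b). ∎

## Appendix C Proof of Theorem 3.2

*Positivity.* Let $t=|u|=|v|$. If $|u-v|<t$ and $B(0,t)$ contains no point of $\mathcal P$, we obtain a swap with $U=\{0\}$. Hence $a_d>0$. For $b_d$, start from a rectangle with $v=u$, $z\perp u$ and $|z|=t/2$. Every nearby configuration with $|u|=|v|$ gives a swap with $U=\{0,z\}$ when $B(0,2t)$ contains no point of $\mathcal P$.

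*An exact identity.* We move a point along a ray and show that its edge to the origin lies in a swap at exactly one position. Fix a unit vector $\nu$. For $z\in\mathcal P$, put $\ell(z)=|z|^2/(2\langle z,\nu\rangle)$ if $\langle z,\nu\rangle>0$, and $\ell(z)=\infty$ otherwise. Then $|t\nu-z|\le t$ exactly when $\ell(z)\le t$, and likewise with strict inequalities. Define
$$\xi=\min_{z\in\mathcal P}\max\{\ell(z),\beta(0,z)\},$$
with $\beta$ computed in $\mathcal P\cup\{0\}$. The minimum is attained because $\ell(z)\ge|z|/2$.

Consider $e_t=\{0,t\nu\}$ in $\mathcal P\cup\{0,t\nu\}$. By Lemma A.2, its ends are connected in $\Gamma_{\le t}-e_t$ exactly when $t\ge\xi$. They are connected in $\Gamma_{<t}$ exactly when $t>\xi$. Thus $e_t$ can lie in a swap only for $t=\xi$.

The finite values $\ell(z)$ and the distances in $\mathcal P\cup\{0\}$ are almost surely distinct. So at $t=\xi$ there is exactly one other edge of length $\xi$, and it joins the components of $0$ and $\xi\nu$ in $\Gamma_{<\xi}$. One of these components is finite by Alexander's theorem. The two edges therefore form a swap.

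The second edge contains $0$, is disjoint from $e_\xi$, or contains $\xi\nu$. Applying the Mecke formula to these three cases gives, for $\psi\ge0$ and $\hat v=v/|v|$,
$$\mathsf E\psi(\xi)=\int\psi(|v|)\Big\{P_3(|v|\nu,v)+\tfrac12P_4(|v|\nu,v)+(1+\langle\nu,\hat v\rangle)P_3(-|v|\nu,v)\Big\}dv.\tag{C.1}$$
In the last term we substituted $z=v+|v|\nu$. Off a ray, this map is a bijection onto $\{\langle z,\nu\rangle>0\}$, with $\ell(z)=|v|$ and Jacobian $1+\langle\nu,\hat v\rangle$.

Take $\psi(t)=t^{d-2}$ and integrate over $\nu$. Put $\Lambda=\omega_d\xi^d$, and let $\vartheta$ be the angle between $u$ and $v$. We obtain
$$d\,\omega_d^{2/d}\,\mathsf E\Lambda^{1-2/d}=\int(4-2\cos\vartheta)P_3\,d\sigma+\int P_4\,d\sigma.\tag{C.2}$$

*The law of $\Lambda$.* Aldous and Steele (1992) proved that the MST of $n$ uniform points in a cube of volume $n$, seen from a random vertex, converges locally to a forest on $\mathcal P\cup\{0\}$ in which $0$ has mean degree two. An edge $e$ belongs to this forest when its ends lie in different components of $\Gamma_{<|e|}$, not both infinite. By the Mecke formula, the mean degree is $\int\mathsf P(\xi\ge|u|)\,du=\mathsf E\Lambda$. Hence $\mathsf E\Lambda=2$, and (C.2) shows that $a_d$ and $b_d$ are finite.

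Similarly, for $\lambda=\omega_dt^d$, $\mathsf E(\Lambda-\lambda)_+$ is the mean number of forest edges at $0$ longer than $t$. In a finite configuration, the number of MST edges longer than $t$ is less than the number of components of $\Gamma_{\le t}$. That number is at most $\sum_i(1+\deg_{\Gamma_{\le t}}i)^{-1}$. Fatou's lemma gives
$$\mathsf E(\Lambda-\lambda)_+\le2\,\mathsf E\frac1{1+\mathrm{Poisson}(\lambda)}\le\frac2\lambda.$$
Consequently $\mathsf E[\Lambda;\Lambda>\lambda]\le2\mathsf E(\Lambda-\lambda/2)_+\le8/\lambda$ in every dimension.

*The limit.* This uniform integrability implies $\mathsf E\Lambda^{1-2/d}\to2$. Stirling's formula gives $d\omega_d^{2/d}\to2\pi\mathrm e$. Also, for $\lambda\ge1$,
$$\begin{aligned}
2\int|\cos\vartheta|P_3\,d\sigma&=d\omega_d^{2/d}\int(\omega_d|v|^d)^{1-2/d}\,|\langle\nu,\hat v\rangle|\,P_3(|v|\nu,v)\,dv\\
&\le d\omega_d^{2/d}\Big(\frac{\lambda^2}{\sqrt d}+\frac8\lambda\Big).
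\end{aligned}$$
On $\{\omega_d|v|^d\le\lambda\}$ we used $P_3\le1$ and the bound $d^{-1/2}$ on the spherical mean of $|\langle\nu,\hat v\rangle|$. On the complement we used (C.1).

The cosine term in (C.2) therefore tends to zero. The rest of its right side is $8c_d/\mathfrak S_d$, and $\mathfrak S_d\to1$. Hence $8c_d\to4\pi\mathrm e$. ∎

## Appendix D Proofs for Section 4

Let $\Delta_i$ count the edges at $i$ that lie in some, but not all, of the trees in $\mathcal T\cup\{T^*\}$.

**Lemma D.1.** *For $d\ge2$, $\sum_i\Delta_i^2=o_p(N)$.*

*Proof.* Let $\ell_1$ be the greatest length of an edge at 1 in $\bar G$ or $T^*$. Lemma A.4 gives $\mathsf P(\ell_1>r)\le C\exp(-cr^d)$. Since $\Delta_1$ is at most the number of points in $B(x_1,\ell_1+1)$, Cauchy–Schwarz gives $\mathsf E\Delta_1^4\le C$. It thus suffices to show that $\mathsf P(\Delta_1>0)\to0$.

Suppose that $\ell_1\le\rho-1$, that both configurations are regular at observation 1, and that their balls agree as in Lemma A.3. Let $e$ be an edge at 1 in $\bar G\cup T^*$. In either ball, $\Gamma_{\le|e|}-e=\Gamma_{<|e|}$. If this graph connects the ends of $e$, then $e$ is in no MST of that configuration. If it does not, then $e$ is in every MST, by (∗). The same alternative holds in both configurations, so $\Delta_1=0$. Now let $N$, then $s$, then $\rho$ tend to infinity. ∎

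*Proof of Theorem 4.1.* Consider weights $G_e\in[0,1]$ that equal one on edges in every MST and zero outside $\bar G$. This class contains all MSTs and $\bar G$. It also contains the averaging weights, because an edge in every MST either joins two values of multiplicity one or lies within a value of multiplicity two.

Apply (2.2) to the weights $G-T^*$. In the first formula, the last two terms in braces have a nonpositive sum, by Cauchy–Schwarz. Both variances are therefore at most $\sum_i\Delta_i^2=o_p(N)$. By the triangle inequality for standard deviations, uniformly over the class,
$$\mathsf{Var}\,R_{w,G}=(p^2q^2+o_p(1))N,\qquad \mathsf{Var}\,R_{{\rm diff},G}=(pq\,\delta_d+o_p(1))N.\tag{D.1}$$
If $G$ is independent of the row assignment given the points, Chebyshev's inequality shows that the centered statistics of $G$ and $T^*$ differ by $o_p(\sqrt N)$. ∎

*Proof of Theorem 4.2.* Let $T_0$ be a blind, uniformly chosen member of $\mathcal T$. By Lemma 2.3, its choices in the swaps are independent fair coin tosses. All trees have the same permutation means. Theorem 4.1 and (D.1) thus give, uniformly in $T\in\mathcal T$ and for every $d\ge2$,
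$$Z_{w,T}=Z_w^*+o_p(1)+(1+o_p(1))\frac{R_{w,T}-R_{w,T_0}}{pq\sqrt N}.\tag{D.2}$$
The same holds for $Z_{\rm diff}$, with denominator $\sqrt{pq\,\delta_dN}$. The numerators are bounded by the number of ambiguous edges, which is $O_p(\tau)$. This proves the first claim.

By Lemma 2.3, a tree maximizing $R_w$ takes an edge of larger score in each swap. By (ii), $T_{\rm row}$ takes the edge scanned first. Define the *gain* in a swap as the score of the chosen edge minus the score of the edge in $T_0$. In the limit, the row numbers of the endpoints divided by $N$ are independent uniforms. The limiting mean gains are in Table 2.

**Table 2.** Limiting mean gain per swap.

| Rule and statistic | Three endpoints | Four endpoints |
|---|---|---|
| Maximum, $R_w$ | $2p^2q^2$ | $(2+\lvert p-q\rvert)p^2q^2$ |
| Row order, $R_w$ | $0$ | $-\frac13(1+2q)p^2q^2$ |
| Row order, $R_{\rm diff}$ | $pq$ | $\frac23(1+q+q^2)pq$ |

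To verify the entries, note that $\phi_w(\{i,j\})=(g_i-p)(g_j-p)+pq+o(1)$.

- The mean gain for the maximum is $\frac12\mathsf E|\phi_w(e)-\phi_w(e')|$. For edges $\{i,j\},\{i,k\}$ this tends to $\frac12\mathsf E|g_i-p|\,\mathsf E|g_j-g_k|=2p^2q^2$. For disjoint edges, the limiting scores are independent and equal $q,p,0$ with probabilities $p^2,q^2,2pq$. The minimum has the opposite mean gains.
- Of $\{i,j\}$ and $\{i,k\}$, row order selects the edge containing the earlier of $j,k$. That observation is in sample 1 with limiting probability $1-q^2=p+pq$, independently of $g_i$.
- Of two disjoint edges, row order selects the one containing the earliest of the four observations. Its other end is uniform among the remaining three. Both ends are in sample 2 with limiting probability $q^4$. Both are in sample 1 with limiting probability $\frac13\mathsf E(\mathrm{Bin}(4,p)-1)_+=\frac13(4p-1+q^4)$.

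Now condition on the points and sum the gains over the isolated $D$-swaps. These swaps have disjoint endpoints, so the covariance of two gains is $O(1/N)$. There are at most $N$ of them, so the sum has conditional variance $O(V_D'+W_D')$. It differs from its conditional mean by $O_p(\sqrt\tau)=o_p(\sqrt N)$.

That mean is given by Table 2 and (B.4). All other edges contribute at most $I_D'$. Insert these estimates in (D.2) and let $D\to\infty$, using (B.3). The three expansions follow. ∎

*Proof of Theorem 4.6.* For $d=2,3,4$ and $\eta>0$, we have $r_d(n)\le C_\eta n^{d/2-1+\eta/2}$ (Grosswald, 1985). Thus (B.1) holds with an extra factor $C_\eta(\rho/\epsilon)^\eta$. Sum over dyadic scales with Lemma A.4, and add the edges of length zero. The expected number of ambiguous edges is $O(\tau\epsilon^{-\eta})$. Together with (D.2), this proves both claims for $\kappa$ above the thresholds.

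For the other direction we use isolated triangles, as Aldous, Bordenave and Lelarge did for near-ties. Let $\mathcal Q$ be the set of unordered pairs of distinct points of $\epsilon\mathbb Z^d$ that have equal norm and lie in $B((3/2,0,\dots,0),1/3)$. This ball contains order $\epsilon^{-d}$ lattice points, with $O(\epsilon^{-2})$ different norms. For $d\ge3$, Cauchy–Schwarz gives $|\mathcal Q|\ge c\epsilon^{2-2d}$. For $d=2$, reflection in the first axis gives the same bound.

Fix a closed ball $\Omega_0$ in the interior of $\Omega$. Call $i$ an *apex* if $X_i\in\Omega_0$ and $B(y_i,5)$ contains exactly two other observations, located at $y_i+u$ and $y_i+v$ for some $\{u,v\}\in\mathcal Q$. An apex gives a swap with $U=\{i\}$. The other two vertices are less than one unit apart, so neither is an apex. Different apexes therefore give disjoint triples.

Conditioning on one triple, and then on two, gives
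$$\mathsf P(1\text{ is an apex})\sim|\mathcal Q|\epsilon^{2d}\int_{\Omega_0}f^3\exp(-5^d\omega_df)\ \ge\ c\epsilon^2,$$
$$\mathsf P(1\text{ and }2\text{ are apexes})\sim\mathsf P(1\text{ is an apex})^2.$$
If $\tau\to\infty$, Chebyshev's inequality gives at least $c\tau$ apexes with probability tending to one. This completes (a).

Optimize the choices in these swaps alone. By the first entry of Table 2 and the variance bound above, $R_{w,T_0}$ can be moved up, and also down, by a fixed positive multiple of $\tau$ with probability tending to one. When $\kappa<\frac14+\frac1d$ we have $\tau/\sqrt N\to\infty$, and (D.2) completes (b). ∎
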